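# Strongly Regular Graphs and Two-Distance Tight Frames Exist with Every Limiting Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*—Embedding a Hadamard matrix in a structured binary matrix is a standard way to obtain incoherent unit norm tight frames (IUNTFs). The most regular real IUNTFs have only two inner products, and they correspond to strongly regular graphs. The shape of such a graph is a point of the unit square. Its coordinates are the edge density of the graph and the reciprocal of the redundancy of the frame.**

We prove that every point of the unit square is a limit of shapes of strongly regular graphs of growing order. For a dense set of points, we construct infinite families with explicit parameters. Within each family, the frames in $\mathbb R^m$ have coherence $O(1/\sqrt m)$ and $O(\sqrt m)$ nonzero entries per column. As a consequence, for $x,y>0$, there are centered two-distance tight frames with $m\to\infty$ and inner products asymptotic to $x/\sqrt m$ and $-y/\sqrt m$ if and only if $xy\le1$. The proof extends the embedding operation to graphs whose edges carry Boolean functions. The results are asymptotic, and the frames obtained are very large.

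***Index Terms*—** Unit norm tight frame, two-distance set, strongly regular graph, embedding operation, graph decomposition.

## I. Introduction

A unit norm tight frame (UNTF) is an $m\times M$ matrix with unit norm columns whose rows are orthogonal and of equal norm. It is incoherent when distinct columns have small inner products, and its redundancy is $M/m$. Sasmal and Murthy [1] studied such frames as sensing matrices. They unified many constructions through the embedding operation of [2], which replaces the ones in each column of a binary matrix by rows of a Hadamard or Fourier matrix. They also observed that the most structured frames are available only in restricted sizes. This suggests asking which frames with exactly prescribed inner products an embedding can produce.

We consider real UNTFs whose columns sum to zero and have two inner products. Apart from degenerate cases, these are equivalent to strongly regular graphs (SRGs) [3], [4]. The vertices are the columns, and the larger inner product marks the edges. If the graph has degree $k$, we call $(k/M,m/M)$ its *shape*.

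The classical constructions, surveyed in [5], tie the two coordinates of the shape together or restrict them to special fractions. Graphs of Latin square and negative Latin square type approach the two diagonals of the unit square. Embedding Hadamard matrices in Steiner systems of fixed block size gives density near $1/2$ and redundancy near an integer [6], [7]. Wallis [8] used affine designs in place of Hadamard matrices and obtained density near $1/q$ for prime powers $q$. His method was developed further in [9], [10]. More recent equiangular frames come from group divisible designs [11] and, over $\mathbb C$, from decompositions into triangular graphs [12]. We know of no earlier construction whose limiting shapes fill a region of positive area.

The contributions of this paper are the following.

1) We show that the limiting shapes of SRGs fill the unit square (Theorem 2). Table I compares this with the classical families.
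2) For a dense set of shapes, we give infinite families of SRGs and sparse two-distance IUNTFs with explicit parameters (Theorem 1).
3) We extend the embedding operation to graphs labeled by Boolean functions (Theorem 3), and construct the labeled graphs that it needs (Theorem 4).
4) We determine the positive numbers $x,y$ for which $x/\sqrt m$ and $-y/\sqrt m$ occur asymptotically as the two inner products. When $x<y$, the frames are eventually optimal packings for their interval of inner products (Theorem 5).

TABLE I. LIMITING SHAPES, UP TO COMPLEMENTATION.
HERE $q$ IS A PRIME POWER AND $K\ge2$ IS A SUITABLE INTEGER

| Construction | Limit of $k/M$ | Limit of $m/M$ |
|---|---|---|
| Latin square type [5] | any $p$ | $p$ |
| Negative Latin square type [5] | any $p$ | $1-p$ |
| Steiner systems and Hadamard matrices [6], [7] | $1/2$ | $1/K$ |
| Steiner systems and affine designs [8] | $1/q$ | $1/K$ |
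| Theorem 2 | any $p\in[0,1]$ | any $\rho\in[0,1]$ |

Section II states the main results, and Section III describes the extended embedding. Sections IV, V and VI supply its inputs from finite fields, signed graphs and graph decompositions. Section VII treats optimality and limitations. The Appendix lists the published theorems that we use and contains the proofs.

## II. Two-Distance UNTFs and Strongly Regular Graphs

All matrices are real. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $[N]=\{1,\dots,N\}$.

*Definition 1:* A symmetric matrix $X$ is an $(r,s)$-*matrix* if $(X-rI)(X-sI)=0$.

Each row of such a matrix satisfies
$$\sum_bX(a,b)^2=(r+s)X(a,a)-rs.\tag{1}$$

*Definition 2:* A $k$-regular graph on $M$ vertices is *strongly regular* if its adjacency matrix $A$ has exactly two eigenvalues $r>s$ on $\mathbf 1^\perp$. Its *shape* is $(k/M,m/M)$, where $m$ is the multiplicity of $r$ on $\mathbf 1^\perp$.

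*Definition 3:* A UNTF $\Phi$ is a *centered two-distance UNTF* if $\Phi\mathbf 1=0$ and the inner products of distinct columns take two values $\mu_+$ and $-\mu_-$, with $0<\mu_+<1$ and $\mu_->0$.

Given an SRG, put $p^*=(k-s)/M$. The orthogonal projection onto the $r$-eigenspace in $\mathbf 1^\perp$ is $(A-sI-p^*J)/(r-s)$. Rescaled to have unit diagonal, it is the Gram matrix of an $m\times M$ UNTF. If $0<p^*<1$ and $s<-1$, this is a centered two-distance UNTF with
$$\mu_+=\frac{1-p^*}{-s-p^*},\qquad \mu_-=\frac{p^*}{-s-p^*}.\tag{2}$$

*Theorem 1:* Let $\ell\ge2$, and let $j,\bar j$ be odd positive integers with $j+\bar j=2^\ell$. Put $p=j/2^\ell$ and $\bar p=1-p$. Let $\alpha,\beta$ be positive integers such that
$$\alpha\equiv\beta\equiv1\pmod{2^{\ell+2}},\qquad \gcd(\bar j\alpha,j\beta)=1,\qquad \bar j\alpha\ge j\beta.$$
Then, for infinitely many $n$, there is an SRG with
$$M=n(n\alpha\beta+\beta-\alpha),\quad k=pn\alpha(n\beta-1),\quad r=\bar pn\alpha,\quad s=-pn\beta.$$
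Its frame satisfies
$$\frac mM=\frac{j(n\beta-1)}{n(\bar j\alpha+j\beta)},\qquad \mu_+=\frac{\bar p}{p(n\beta-1)},\qquad \mu_-=\frac1{n\beta-1}.$$
In a suitable orthonormal basis, each column has $O(\sqrt m)$ nonzero entries, where the constant depends on $p,\alpha,\beta$.

*Proof:* See Sec. IX-B9. ■

For instance, $p=3/8$, $\alpha=97$ and $\beta=33$ give SRGs on $n(3201n-64)$ vertices whose shapes tend to $(3/8,\,99/584)$.

*Theorem 2:* For every $(p,\rho)\in[0,1]^2$, there is a sequence of SRGs with $M\to\infty$, $k/M\to p$ and $m/M\to\rho$.

*Proof:* See Sec. IX-B10. ■

For the construction, we fix parameters as in Theorem 1 and set
$$\delta=2^{-\ell},\quad R=j\bar j,\quad L=\bar j\alpha+j\beta,\quad r_0=\bar p\alpha,\quad s_0=-p\beta.$$
The hypotheses imply that $L=2^\ell L_0$, where $L_0$ is coprime to $2R\alpha\beta$.

## III. From Labeled Graphs to Binary Matrices

In this section, we reduce the construction to a graph decomposition problem. Let $F$ be a field of order $Q$, a power of two, and let $\psi(x)=(-1)^{\mathrm{Tr}(x)}$. A Boolean function $f:F\to\{0,1\}$ has Fourier coefficients
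$$\hat f(\lambda)=\frac1Q\sum_{x\in F}f(x)\psi(\lambda x).$$

*Definition 4:* An $(r,s)$-*template* is a finite simple graph $T$ with a Boolean function $f_{ab}$ on each edge $ab$, subject to the following condition. For every $\lambda\in F^*$, the matrix $X_T^\lambda$ with entries $\hat f_{ab}(\lambda)$ on the edges, and zero elsewhere, is an $(r,s)$-matrix. The *density* of the edge $ab$ is $p_{ab}=\hat f_{ab}(0)$.

Summing (1) over $\lambda\ne0$ and using Parseval's identity gives, at each vertex $a$,
$$\sum_{b:\,ab\in T}p_{ab}(1-p_{ab})=-(Q-1)rs.\tag{3}$$

*Definition 5 (Extended embedding):* Take edge-disjoint templates on subsets of $[N]$, such that each point lies in exactly $(Q^d-1)/(Q-1)$ of them. At each point $a$, assign pairwise nonproportional nonzero linear forms $\pi_{a,T}$ on $F^d$ to the templates $T$ containing $a$. Define a graph on $[N]\times F^d$ by joining $(a,x)$ and $(b,y)$ when $ab$ is an edge of a template $T$ and
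$$f_{ab}\big(\pi_{a,T}(x)+\pi_{b,T}(y)\big)=1.$$

When the templates are cliques and each label is the indicator of a point, this is essentially the construction of Wallis [8]. Distributing the characters among separate building blocks is also the principle behind [13].

*Theorem 3:* In Definition 5, suppose that all the templates are $(r,s)$-templates. Let $P$ be the $N\times N$ matrix of edge densities, with zeros on the diagonal and on uncovered pairs. Suppose that $P-pJ$ is an $(r,s)$-matrix with row sums $s$. Then the adjacency matrix $A$ of the new graph is such that $A-pJ$ is a $(Q^dr,Q^ds)$-matrix with row sums $Q^ds$.

*Proof:* See Sec. IX-B1. ■

Three tasks remain. The Fourier coefficients of the labels must have the right magnitudes. They must also have the right signs, at all nonzero frequencies at once. Finally, the densities must form a suitable matrix $P$.

## IV. Labels from Finite Fields

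### A. Controlling the Magnitudes

When $Q\equiv1\pmod R$, let $\mathcal C$ denote the subgroup of index $R$ in $F^*$. We first find Boolean functions whose nontrivial Fourier coefficients vanish or have a common magnitude. Their supports are positioned by Wilson's cyclotomic method [14].

*Lemma 1:* Let $w$ be a power of four, and let $\mathcal D\subset(0,1)$ be a finite set of integer multiples of $\delta/\sqrt w$. For every sufficiently large power of two $Q\equiv1\pmod R$, the following Boolean functions on $F$ exist.

1) A function $f$ of mean $p$, with $|\hat f|=\delta$ on a set $S$ of coset representatives of $\mathcal C$, and $\hat f=0$ on $F^*\setminus S$.
2) For each $p'\in\mathcal D$, a function $f'$ of mean $p'$, with $|\hat f'|=\delta/\sqrt w$ on a set $S'\subset\mathcal C$, and $\hat f'=0$ on $F^*\setminus S'$.

*Proof:* See Sec. IX-B2. ■

Next, we embed a Hadamard matrix in the lines of an affine plane, as in [15] and [1, Sec. V]. Let $E$ be a finite field of characteristic two, with character $\psi_E$ defined as above. For $\theta,\xi,\eta\in E$ and $\omega\in E^*$, define an $E^2\times E^2$ matrix $V(\theta,\omega,\xi,\eta)$ as follows. Its column $(x,y)$ is supported on the line $\{(z,\theta z+x+\xi):z\in E\}$, where it takes the values $|E|^{-1/2}\psi_E(\omega(y+\eta)z)$.

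This matrix is orthogonal. Lines of different slopes meet once. Hence, for $\theta\ne\theta'$, the entries of $V(\theta,\omega,\xi,\eta)^TV(\theta',\omega,\xi',\eta')$ are
$$\frac1{|E|}\,\psi_E\!\left(\frac{\omega\,(x+x'+\xi+\xi')(y+y'+\eta+\eta')}{\theta+\theta'}\right).\tag{4}$$
In particular, there are $|E|$ mutually unbiased real bases in dimension $|E|^2$.

*Lemma 2:* In the setting of Lemma 1, let $K\ge3$, $\sqrt w\ge K$ and $Q\ge\max\{K,8\}$. There are sets $Y_0\subset Y$ and a power $\tau_1$ of $Q\sqrt w$, with $|Y|$ and $|Y_0|/R$ powers of two, for which the following holds.

One can choose orthogonal $Y\times Y$ matrices $U_i^\lambda$ for $i\in[K]$ and $\lambda\in F^*$, and Boolean functions $f_{iy,i'y'}$ for $i<i'$ and $y,y'\in Y$, such that
$$|\hat f_{iy,i'y'}(\lambda)|=\delta\tau_1\,\big|\big((U_i^\lambda)^TU_{i'}^\lambda\big)(y,y')\big|\quad\text{for all }\lambda\in F^*.\tag{5}$$
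Either of the following can be required.

1) Every function is zero or has mean $p$.
2) For a given $p'\in\mathcal D$, all functions $f_{1y,2y'}$ with $y,y'\in Y_0$ have mean $p'$, and every other function is zero or has mean $p$.

*Proof:* See Sec. IX-B3. ■

### B. Controlling the Signs

Translating a label multiplies its Fourier transform by a character. The next lemma converts an arbitrary pattern of signs into characters, at the cost of enlarging the matrices.

*Lemma 3:* Let $\mathcal I$ be a finite set. There are a power $\tau_2$ of $Q$ and a set $W$ of size $\tau_2^2$ with the following property. For any functions $\epsilon_{ii'}=\epsilon_{i'i}:F^*\to\{\pm1\}$, there are orthogonal $W\times W$ matrices $V_i^\lambda$ and maps $\gamma_{ii'}:W^2\to F$ such that
$$\tau_2\big((V_i^\lambda)^TV_{i'}^\lambda\big)(z,z')=\epsilon_{ii'}(\lambda)\,\psi\big(\lambda\gamma_{ii'}(z,z')\big)\tag{6}$$
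for all distinct $i,i'\in\mathcal I$ and all $\lambda\in F^*$.

*Proof:* See Sec. IX-B4. ■

## V. From Signed Graphs to Templates

In this section, we obtain the required ratio of eigenvalues from a signed graph and then attach the labels. We twice need the following rearrangement.

*Lemma 4:* Let the vertices of a finite graph be partitioned into classes. For every sufficiently large $\nu$, the vertices of $\nu$ disjoint copies of the graph can be partitioned into groups such that:

1) each group consists of one copy of every vertex of some class;
2) no edge lies inside a group, and at most one edge joins any two groups.

*Proof:* See Sec. IX-B5. ■

*Lemma 5:* For positive integers $a_0,b_0$, there is an $(a_0,-b_0)$-matrix $\Sigma$ with zero diagonal and entries in $\{0,\pm1\}$. Let $K_0$ be its order.

For every field $F$ as above and every $e\ge0$, there is a graph $\Gamma$ whose order is an odd multiple of $QK_0$, with a map $\kappa:V(\Gamma)\to[K_0]$ and elements $\gamma_{ab}\in F$ on its edges, such that:

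1) $\Sigma(\kappa(a),\kappa(b))\ne0$ for each edge $ab$;
2) for each $\lambda\in F^*$, the matrix $\Gamma^\lambda$ with entries $\Sigma(\kappa(a),\kappa(b))\psi(\lambda\gamma_{ab})$ on the edges, and zero elsewhere, is a $(Q^ea_0,-Q^eb_0)$-matrix.

*Proof:* See Sec. IX-B6. ■

Thus the eigenvalues can be made divisible by a high power of two, while the power of two dividing the order stays fixed. This yields the divisibility properties in the next theorem.

*Theorem 4:* Let $\mathcal D$ be a finite set of dyadic rationals in $(0,1)\setminus\{p\}$. There are a power of two $Q\equiv1\pmod{L_0}$ and positive integers $t,g,h$ with the following properties.

1) We have $t\alpha\beta\equiv\alpha-\beta\pmod{L_0}$ and $2h\mid t$. The largest power of two dividing $g$ divides $t$. A Hadamard matrix of order $t$ exists.
2) There is a $(tr_0,ts_0)$-template $T_0$ on $g$ vertices, all of whose edges have density $p$.
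3) For each $p'\in\mathcal D$, there is a $(tr_0,ts_0)$-template $T_{p'}$ on $g$ vertices containing an induced complete bipartite graph $K_{h,h}$ with edges of density $p'$. All its other edges have density $p$.

*Proof:* See Sec. IX-B7. ■

## VI. IUNTFs from Graph Decompositions

It remains to choose the matrix of densities. We allow a bounded number of its entries in each row to differ from $p$.

*Lemma 6:* There is a finite set $\mathcal D$ of dyadic rationals in $(0,1)\setminus\{p\}$, depending only on $p,\alpha,\beta$, with the following property. Let $t\ge2$ be the order of a Hadamard matrix. For every sufficiently large multiple $v$ of $4L$, there is a symmetric matrix $P$ of order $vt$ such that:

1) $P-pJ$ is a $(tr_0,ts_0)$-matrix with row sums $ts_0$;
2) $P$ has zero diagonal, and all its entries lie in $\{0,p\}\cup\mathcal D$;
3) each row has at most $\Delta$ entries different from $p$, where $\Delta$ is independent of $v$;
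4) the pairs with entries in $\mathcal D$ split into copies of $K_{t/2,t/2}$, on each of which $P$ is constant.

*Proof:* See Sec. IX-B8. ■

Since $\mathcal D$ does not depend on $t$, we may apply Theorem 4 to it. The templates $T_{p'}$ then cover the exceptional pairs, in a role similar to that of the absorbers in [16]. What remains is a nearly complete graph, which we decompose into copies of $T_0$. Theorem 3 then produces the graphs of Theorem 1.

## VII. Optimality Properties and Discussion

We now express Theorem 2 in terms of inner products. The upper bounds below are the classical ones of [3]. The existence statement is the new part.

*Theorem 5:* Let $x,y>0$. A sequence of centered two-distance UNTFs with
$$m\to\infty,\qquad \sqrt m\,\mu_+\to x,\qquad \sqrt m\,\mu_-\to y$$
exists if and only if $xy\le1$. Any such sequence has $m/M\to1-xy$.

If $x<y$, all but finitely many of its frames are optimal in the following sense: no set of more than $M$ unit vectors in $\mathbb R^m$ has all its pairwise inner products in $[-\mu_-,\mu_+]$.

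*Proof:* See Sec. IX-B11. ■

### A. Discussion

- Theorem 2 shows that no necessary condition on the parameters of SRGs can exclude an open set of shapes.
- Each family in Theorem 1 has coherence $O(1/\sqrt m)$, so it meets the hypothesis of the statistical restricted isometry result [1, Theorem 2]. Its proportion of nonzero entries is also $O(1/\sqrt m)$.
- The values of $n$ in our proof form a geometric progression with a very large first term. We do not obtain frames of practical size, and we do not prove existence for every feasible parameter set.
- The redundancy is bounded within each family. Since $p\ne1/2$ in Theorem 1, the frames are not equiangular.

## VIII. Conclusions

We extended the embedding operation to graphs labeled by Boolean functions. With it, we showed that the density of a strongly regular graph and the redundancy of its frame can be prescribed independently in the limit. It would be useful to find small templates, and to decide whether each interior shape can be approached at $(1+o(1))M$ vertices for every large $M$.

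## IX. Appendix

### A. Results Used in the Proofs

Besides standard facts, we use four published theorems.

*Theorem 6* [16]: For each graph $T$ with at least one edge, there are $\varepsilon>0$ and $N_0$ such that the following holds. Let $G$ have $N\ge N_0$ vertices and minimum degree at least $(1-\varepsilon)N$. Suppose that the number of edges of $T$ divides that of $G$, and that the greatest common divisor of the degrees of $T$ divides every degree of $G$. Then the edges of $G$ can be partitioned into copies of $T$.

*Theorem 7* [17]: Fix positive integers $R$ and $b$. For every sufficiently large prime power $Q\equiv1\pmod R$, the following holds. Given distinct $y_1,\dots,y_b\in\mathbb F_Q$ and cosets $C_1,\dots,C_b$ of the subgroup of index $R$ in $\mathbb F_Q^*$, some $x$ satisfies $x-y_i\in C_i$ for all $i$.

*Theorem 8* [18]: For each odd $u$, a Hadamard matrix of order $2^eu$ exists for all sufficiently large $e$.

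*Theorem 9* [19]: Two graphs on $v$ vertices with maximum degrees $\Delta_1,\Delta_2$ can be placed edge-disjointly on the same vertex set if $2\Delta_1\Delta_2<v$.

### B. Proofs of Theorems

**1) Proof of Theorem 3:** Let $H$ be the matrix with columns $e_a\otimes\mathbf 1$ and $e_a\otimes\psi(\lambda\pi_{a,T}(\cdot))$, for $a\in[N]$, $T\ni a$ and $\lambda\in F^*$. For fixed $a$, each nonzero linear form equals $\lambda\pi_{a,T}$ for exactly one pair $(\lambda,T)$. Thus every character of $F^d$ occurs once at $a$. It follows that $H$ is square and $H^TH=Q^dI$.

If $ab$ is an edge of $T$, Fourier inversion gives
$$A\big((a,x),(b,y)\big)=P(a,b)+\sum_{\lambda\ne0}\hat f_{ab}(\lambda)\,\psi(\lambda\pi_{a,T}(x))\,\psi(\lambda\pi_{b,T}(y)).$$
For all other $a,b$, both $P(a,b)$ and the corresponding block of $A$ vanish. Therefore
$$A-pJ=H\Big[(P-pJ)\oplus\bigoplus_{T,\ \lambda\ne0}X_T^\lambda\Big]H^T.\tag{7}$$
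Every summand is an $(r,s)$-matrix, which proves the claim about eigenvalues. Nontrivial characters sum to zero, so the row sums are $Q^ds$.

**2) Proof of Lemma 1:** We first show that, for $0\le c\le2^b$, some Boolean function on a binary vector space has mean $c/2^b$ and all other Fourier coefficients in $\{0,\pm2^{-b}\}$. For $b=0$, take a constant function.

For $b\ge1$, write $c=c_0+c_1$ with $|c_0-c_1|\le1$. By induction, take functions $\varphi_0,\varphi_1$ for $c_0/2^{b-1}$ and $c_1/2^{b-1}$, on disjoint sets of variables. With one new bit $z$, put
$$\varphi(z,x_0,x_1)=\frac{1+(-1)^z}2\,\varphi_0(x_0)+\frac{1-(-1)^z}2\,\varphi_1(x_1).$$
Each nontrivial coefficient of $\varphi_0$ or $\varphi_1$ yields two coefficients of half its magnitude, and the characters involved are all distinct. The coefficient of $(-1)^z$ is $(c_0-c_1)/2^b$. This completes the induction. By Parseval's identity, exactly $c(2^b-c)$ nontrivial coefficients are nonzero. For the mean $p$ and $b=\ell$, this number is $R$.

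Now let $\varphi$ be defined on $\mathbb F_2^N$, and let $\iota:\mathbb F_2^N\to F$ be a linear injection. The function
$$x\mapsto\sum_\xi\hat\varphi(\xi)\psi(\iota(\xi)x)$$
is $\varphi$ composed with the adjoint of $\iota$, so it is Boolean. Its coefficient at $\iota(\xi)$ is $\hat\varphi(\xi)$, and its other coefficients vanish.

We can prescribe the coset of $\mathcal C$ containing $\iota(\xi)$ for every $\xi\ne0$. Indeed, choose the images of the basis vectors in turn. A new image $x$ must put $x+y$ in a prescribed coset for each $y$ in the span of the earlier images. Theorem 7 provides such an $x$, and $x$ lies outside that span because no coset contains zero.

For 1), send the $R$ nontrivial frequencies in the support to distinct cosets. For 2), use $2^{-b}=\delta/\sqrt w$ and send all nontrivial frequencies into $\mathcal C$.

**3) Proof of Lemma 2:** The function $f_c(x)=f(cx)$ has nontrivial Fourier support $cS$. Likewise, $f'_\sigma(x)=f'(\sigma x)$ has nontrivial support $\sigma S'$. Write $\lambda\in F^*$ uniquely as $\sigma c$, with $\sigma\in S$ and $c\in\mathcal C$. Among the functions $f_{c'}$ with $c'\in\mathcal C$, only $f_c$ has a nonzero coefficient at $\lambda$. Among the functions $f'_{\sigma'}$ with $\sigma'\in S$, none has one if $c\notin S'$, and only $f'_\sigma$ has one if $c\in S'$.

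We define two arrays of functions, each made of $Q^2\times Q^2$ blocks of size $w\times w$. Entries not mentioned are the zero function.

*Plain array.* Choose disjoint perfect matchings $\mathcal M_c$, $c\in\mathcal C$, between the block rows and the block columns. Put $f_c$ on the diagonal of each block in $\mathcal M_c$.

*Special array.* Fill the corner $[R]\times[R]$ of block positions with a Latin square on the symbols $S$. In a block with symbol $\sigma$, put $f'_\sigma$ in all $w^2$ entries. Next choose disjoint matchings $\mathcal M_c$ that avoid the corner. For $c\notin S'$ the matching is perfect, and for $c\in S'$ it covers exactly the block rows and columns outside $[R]$. Put $f_c$ on the diagonal of each block in $\mathcal M_c$.

The matchings can be chosen one at a time by Hall's theorem. At each stage, the two sides have equal size, at least $Q^2-Q\ge4Q$, and each vertex has at most $2Q$ forbidden partners.

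In either array, the entries with a nonzero coefficient at a given $\lambda$ occupy exactly one block in each block row and block column. In such a block, the magnitudes form the matrix $\delta I$ or $\delta w^{-1/2}J$.

By (4), choose mutually unbiased bases $G_1,\dots,G_K$ of $\mathbb R^{Q^2}$ and $H_1,\dots,H_K$ of $\mathbb R^w$, viewed as orthogonal matrices. Fix a pair $i<i'$ and one of the arrays. Let $O^\lambda$ be the orthogonal matrix with $I$ in the blocks of the first kind and $H_i^TH_{i'}$ in those of the second kind. The magnitudes of the array at $\lambda$ are then $\delta|O^\lambda|$, entrywise. Set
$$\widetilde U_b=G_b\otimes H_b\quad(b\ne i'),\qquad \widetilde U_{i'}=\widetilde U_iO^\lambda.$$
Then $\widetilde U_i^T\widetilde U_{i'}=O^\lambda$. Each column of $\widetilde U_{i'}$ is the tensor product of a column of $G_i$ with a column of $H_i$ or $H_{i'}$. Hence, for every other pair $b<b'$, all entries of $\widetilde U_b^T\widetilde U_{b'}$ have magnitude $1/(Q\sqrt w)$.

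Take the tensor product of these systems over all $\binom K2$ pairs. This defines $U_i^\lambda$ on
$$Y=([Q^2]\times[w])^{\binom K2}.$$
Let $f_{iy,i'y'}$ be the entry of the array for the pair $ii'$, at the position given by the $ii'$ coordinates of $y$ and $y'$. Then (5) holds with $\tau_1=(Q\sqrt w)^{\binom K2-1}$.

For 1), use the plain array for every pair. For 2), use the special array for the pair $12$ only. The set $Y_0$ consists of those $y$ whose $12$ coordinate lies in $[R]\times[w]$.

**4) Proof of Lemma 3:** We first find an extension $E$ of $F$ with $|E|\ge|\mathcal I|$, and an $\mathbb F_2$-linear injection $\iota:F\to E$, such that the elements $1/\iota(\lambda)$, $\lambda\ne0$, are linearly independent over $\mathbb F_2$.

Identify $F$ additively with the space of linear forms over $\mathbb F_2$ in $\log_2Q$ variables. A nonempty sum of reciprocals of distinct nonzero forms is a nonzero rational function, because its poles cannot cancel. There are finitely many such sums. Over a large enough extension $E$, there is a point at which no nonzero form and no such sum vanishes. Evaluation at this point defines $\iota$.

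Under tensor products, the signs in (6) multiply and the maps $\gamma_{ii'}$ add. We use one tensor factor of dimension $|E|^2$ for each pair of indices and each $\lambda_0\in F^*$. This makes $\tau_2$ independent of the signs. It suffices to realize, in one factor, the pattern with all signs positive and the pattern whose only negative sign is $\epsilon_{12}(\lambda_0)$.

Choose distinct $\theta_i\in E$ and an $\mathbb F_2$-linear map $\chi:F\to\mathbb F_2$ with $\chi(\lambda_0)=1$. By linear independence and the nondegeneracy of the trace form, there is $c\in E$ such that
$$\psi_E\!\left(\frac c{(\theta_1+\theta_2)\iota(\lambda)}\right)=-1\quad\text{exactly when }\lambda=\lambda_0.$$
Put $\omega=\iota(\lambda)$, $\xi_1=\chi(\lambda)/\omega$ and $\eta_2=c\chi(\lambda)/\omega$. Let all other $\xi_i,\eta_i$ be zero, and take $V_i^\lambda=V(\theta_i,\omega,\xi_i,\eta_i)$.

The numerator in (4) is the sum of
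$$\omega(x+x')(y+y')+(x+x')\,\omega(\eta_i+\eta_{i'})+(y+y')\,\omega(\xi_i+\xi_{i'})$$
and $\omega(\xi_i+\xi_{i'})(\eta_i+\eta_{i'})$. The displayed expression is $\mathbb F_2$-linear in $\lambda$, so it contributes a character $\psi(\lambda\gamma)$. The remaining term vanishes unless $\{i,i'\}=\{1,2\}$, when it equals $c\chi(\lambda)/\iota(\lambda)$. It therefore contributes exactly the required sign. Taking $c=0$ instead gives the positive pattern.

**5) Proof of Lemma 4:** Number the vertices $1,\dots,N$, let $\nu>2^{N+1}$, and index the copies by $\mathbb Z_\nu$. For a class $B$ and $z\in\mathbb Z_\nu$, let the group $(B,z)$ contain each $a\in B$, taken from the copy $z+2^a$.

A copy of an edge $aa'$, with $a\in B$ and $a'\in B'$, joins $(B,z)$ to $(B',z')$ only if $z-z'\equiv2^{a'}-2^a\pmod\nu$. These residues are nonzero, and they are distinct for distinct ordered pairs $(a,a')$. Both claims follow.

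**6) Proof of Lemma 5:** Let $N=a_0+b_0$. On the space with an orthonormal basis indexed by the subsets of $[N]$, consider the simplicial boundary operator
$$\partial e_B=\sum_{i\in B}(-1)^{|\{i'\in B:\,i'<i\}|}\,e_{B\setminus\{i\}}.$$
The standard identities $\partial^2=0$ and $\partial\partial^T+\partial^T\partial=NI$ show that $\partial^T\partial$ is an $(N,0)$-matrix. It preserves the span of the $b_0$-subsets. On that span, its diagonal is $b_0$ and its other entries lie in $\{0,\pm1\}$. Subtracting $b_0I$ gives $\Sigma$.

We construct $\Gamma$ by induction on $e$, keeping the size of each fiber of $\kappa$ divisible by $Q$. For $e=0$, take $Q$ copies of the graph of $\Sigma$, with all $\gamma_{ab}=0$.

For the inductive step, split the fibers of $\kappa$ into classes of size $Q$, and apply Lemma 4 with $\nu$ odd. Index each group by $F$. Multiply the direct sum of the $\nu$ copies of $\Gamma^\lambda$, on both sides, by the block diagonal matrix with the symmetric Hadamard block $(\psi(\lambda xy))_{x,y\in F}$ on each group. The eigenvalues are multiplied by $Q$.

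Suppose that the unique edge $ab$ between two groups joins positions $x$ and $x'$. It becomes a full block with entries
$$\Sigma(\kappa(a),\kappa(b))\,\psi\big(\lambda(\gamma_{ab}+xy+x'y')\big),\qquad y,y'\in F.$$
All other blocks remain zero. The new matrices thus have the required form, on a graph independent of $\lambda$, where each vertex inherits the value of $\kappa$ on its group. The order and the fiber sizes have been multiplied by the odd number $\nu$.

**7) Proof of Theorem 4:** *Parameters.* Since $L_0$ is coprime to $2R\alpha\beta$, there is an odd positive multiple $u$ of $R$ with $u\alpha\beta\equiv\alpha-\beta\pmod{L_0}$. Make the following choices in order.

- Take $\Sigma$ from Lemma 5 with $a_0=u\bar j\alpha$ and $b_0=uj\beta$. Put $K=K_0+2$.
- Take a power of four $w$ with $\sqrt w\ge K$, $\sqrt w\equiv1\pmod{L_0}$ and $\mathcal D\subset(\delta/\sqrt w)\mathbb Z$.
- Take a power of two $Q\equiv1\pmod{RL_0}$ large enough for Lemmas 1 and 2. This fixes $Y_0$, $Y$ and $\tau_1$.
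- Take $W$ and $\tau_2$ from Lemma 3, with $\mathcal I=[K]\times Y$.

Finally, take $\Gamma$ from Lemma 5 with $e$ large, and set
$$t=u\tau_1\tau_2Q^e,\qquad g=|V(\Gamma)|\,|Y|\,|W|,\qquad h=|Y_0|\,|W|.$$
Then $t\equiv u\pmod{L_0}$, and $t/u$ is a power of two. The number $h$ is $R$ times a power of two. Neither $h$ nor the power of two dividing $g$ depends on $e$. Hence 1) holds for large $e$, by Theorem 8.

*Colors and signs.* Give the ends $a_1,a_2$ of one edge of $\Gamma$ the colors $1,2$. Give every other vertex $a$ the color $\kappa(a)+2$. Adjacent vertices have different colors. On an edge $ab$, the sign $\Sigma(\kappa(a),\kappa(b))$ depends only on the two colors $i,i'$. Call it $\zeta_{ii'}$, and put $\zeta_{ii'}=1$ for pairs of colors without edges.

Apply either version of Lemma 2. By (5), for $i<i'$ there are signs such that
$$\zeta_{ii'}\,\delta\tau_1\big((U_i^\lambda)^TU_{i'}^\lambda\big)(y,y')=\epsilon_{iy,i'y'}(\lambda)\,\hat f_{iy,i'y'}(\lambda).\tag{8}$$
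Apply Lemma 3 to these signs, using $+1$ for pairs with the same color.

*Templates.* Define orthogonal matrices
$$\mathcal U_i^\lambda=(U_i^\lambda\otimes I_W)\bigoplus_{y\in Y}V_{(i,y)}^\lambda.$$
Let $\mathcal U^\lambda$ be block diagonal, with the block $\mathcal U_i^\lambda$ at each vertex of color $i$. Put
$$X^\lambda=\delta\tau_1\tau_2\,(\mathcal U^\lambda)^T(\Gamma^\lambda\otimes I)\,\mathcal U^\lambda.$$
This is a $(tr_0,ts_0)$-matrix indexed by $V(\Gamma)\times Y\times W$.

Its entry at $((a,y,z),(b,y',z'))$ vanishes unless $ab$ is an edge of $\Gamma$. If $ab$ is an edge with colors $i<i'$, then (6) and (8) show that this entry is
$$\hat f_{iy,i'y'}(\lambda)\,\psi(\lambda\gamma),\qquad \gamma=\gamma_{ab}+\gamma_{iy,i'y'}(z,z').$$
This is the Fourier coefficient of the Boolean function $x\mapsto f_{iy,i'y'}(x+\gamma)$, which does not depend on $\lambda$. Whenever that function is nonzero, join the two vertices and use it as the label. The result is a template on $g$ vertices.

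The first version of Lemma 2 gives $T_0$. In the second version, the edges of density $p'$ are exactly the pairs between $\{a_1\}\times Y_0\times W$ and $\{a_2\}\times Y_0\times W$. Neither set contains an edge, so they induce $K_{h,h}$. This gives $T_{p'}$.

**8) Proof of Lemma 6:** *Step 1.* For even $N\ge2$ and an integer $0\le c\le N$, we construct an integer $(N,0)$-matrix $G_{N,c}$ of order $4N$ with constant diagonal $c$. The method is an integer form of spectral tetris [20]. Replacing $G$ by $NI-G$ if necessary, assume $c\le N/2$. The case $c=0$ is trivial.

Cut $[0,cN/2]$ into $c$ intervals of length $N/2$, and also into $N/2$ intervals of length $c$. The lengths $w_{ab}$ of the intersections form an integer table with row sums $N/2$ and column sums $c$. Each column has at most two nonzero entries.

By the four-square theorem and quaternion multiplication, there are integer $4\times4$ matrices $\Theta_{ab}$ with $\Theta_{ab}^T\Theta_{ab}=\Theta_{ab}\Theta_{ab}^T=w_{ab}I$. Let $\Psi_+=(\Theta_{ab})$. Obtain $\Psi_-$ by negating the second nonzero block, if any, of each block column. Then $\Psi=[\Psi_+\ \Psi_-]$ satisfies $\Psi\Psi^T=NI$, and its $4N$ columns have squared norm $c$. Take $G_{N,c}=\Psi^T\Psi$.

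Since $4\mid L$ and $j\beta\le L/2$, we may define
$$B=\delta\left(G_{L/2,\,j(\beta-1)}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}-j\beta I\right),\qquad C=\delta\,(G_{L,\,j\beta}-j\beta I).$$
Both are $(r_0,s_0)$-matrices of order $4L$ with dyadic entries. The matrix $B$ has diagonal $-p$ and row sums $s_0$. The matrix $C$ has zero diagonal.

*Step 2.* We shrink the off-diagonal entries. Apply Lemma 4 to the graph of nonzero off-diagonal entries of $B$ or $C$, with classes of size four. Conjugate the direct sum of the copies by $J_4/2-I$ on each group. This matrix is orthogonal, fixes $\mathbf 1$, and has entries $\pm1/2$.

The eigenvalues, the diagonal and the row sums of $B$ are preserved, as are the eigenvalues and the diagonal of $C$. Each off-diagonal entry $x$ becomes a block with entries $\pm x/4$. Repeat until all off-diagonal entries have magnitude less than $\min\{p,\bar p\}$.

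Run this procedure twice, using disjoint sets of primes as the numbers of copies. The resulting orders are $4L\nu_1$ and $4L\nu_2$, with $\nu_1,\nu_2$ coprime. Direct sums now give matrices $B,C$ of order $v$, with the same properties, for every large multiple $v$ of $4L$. Their graphs have bounded degree. Their nonzero off-diagonal entries belong to a fixed finite set $\mathcal E$. Put $\mathcal D=\{p\pm x:x\in\mathcal E\}$.

*Step 3.* Let $h_0=\mathbf 1,h_1,\dots,h_{t-1}$ be the columns of a normalized Hadamard matrix. For large $v$, repeated use of Theorem 9 gives matrices $C_1,\dots,C_{t-1}$, each obtained from $C$ by permuting the indices, such that the graphs of $B,C_1,\dots,C_{t-1}$ are edge-disjoint. Define
$$P=pJ+B\otimes h_0h_0^T+\sum_{i=1}^{t-1}C_i\otimes h_ih_i^T.$$
Then $P-pJ$ is orthogonally similar to $t(B\oplus C_1\oplus\dots\oplus C_{t-1})$, and its row sums are $ts_0$.

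The diagonal $t\times t$ blocks of $P$ vanish. Every other block is $pJ$ or $pJ+xh_ih_i^T$ with $x\in\mathcal E$. Each $h_i$ is constant or balanced, so a block of the second kind splits into four constant $t/2\times t/2$ blocks. All four claims follow.

**9) Proof of Theorem 1:** Take $\mathcal D$ from Lemma 6, and then $Q,t,g,h$ from Theorem 4. Let $g'$ be the odd part of $g$. Let $d$ be a large multiple of the multiplicative order of $Q$ modulo $g'(Q-1)$. Put
$$n=tQ^d,\qquad v=n\alpha\beta+\beta-\alpha,\qquad N=vt,\qquad \nu=\frac{Q^d-1}{Q-1}.$$
Then $g\mid t\nu$. Also, $L_0\mid v$ because $n\equiv t\pmod{L_0}$. Moreover, $2^{\ell+2}\mid v$ because $d$ is large and $\alpha\equiv\beta\pmod{2^{\ell+2}}$. Hence $4L\mid v$, and Lemma 6 supplies a matrix $P$ of order $N$. Below, "bounded" means bounded independently of $d$.

*Covering the exceptional pairs.* Since $2h\mid t$, the pairs with entries in $\mathcal D$ split into copies of $K_{h,h}$ on which $P$ is constant. There are at most $\Delta N$ copies, and each point lies in at most $\Delta$ of them.

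Extend these copies in turn to copies of the appropriate template $T_{p'}$, adding one point at a time. We require two things of a new point.

- It has been added to fewer than $2g\Delta$ earlier templates.
- It is distinct from the points already in the current template, and forms with each of them an unused pair with entry $p$.

At most $g\Delta N$ additions are made in total, so the first rule excludes at most $N/2$ points. Each point lies in a bounded number of templates, so the second rule excludes a bounded number of points. The procedure therefore succeeds for large $d$.

Since $K_{h,h}$ is induced in $T_{p'}$, every other edge of $T_{p'}$ has an added endpoint. Thus the placed templates are edge-disjoint, and their densities agree with $P$. Let $e_a$ be the number of them containing the point $a$. Note that $g$ divides $\sum_ae_a$.

*Covering the remaining pairs.* Let $G$ be the graph of unused pairs with entry $p$. Its minimum degree is $N-O(1)$. By (3), the template $T_0$ is regular of degree $D=(Q-1)t^2\alpha\beta$.

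Put $Z=P-pJ$. This matrix has diagonal $-p$ and row sums $ts_0$. By (1),
$$\begin{aligned}\sum_bP(a,b)\big(1-P(a,b)\big)&=Np\bar p+(1-2p)\sum_bZ(a,b)-\sum_bZ(a,b)^2\\&=vtp\bar p+(1-2p)ts_0+pt(r_0+s_0)+t^2r_0s_0\\&=tp\bar p\,(v+\alpha-\beta-t\alpha\beta)\\&=p\bar p\,\nu D.\end{aligned}$$
By (3), each placed template through $a$ accounts for $p\bar pD$ of this sum. Each edge of $G$ at $a$ accounts for $p\bar p$. Hence
$$\deg_G(a)=(\nu-e_a)D.$$
The number of edges of $G$ is $\frac D2\big(vt\nu-\sum_ae_a\big)$. This is a multiple of $gD/2$, the number of edges of $T_0$. By Theorem 6, $G$ decomposes into copies of $T_0$. The point $a$ lies in $\nu-e_a$ of these, and so in exactly $\nu$ templates altogether.

*The graph and its frame.* Theorem 3 now gives a graph on $M=NQ^d=nv$ vertices such that $A-pJ$ is an $(nr_0,ns_0)$-matrix with row sums $ns_0$. The graph is regular of degree
$$k=pM+ns_0=pn\alpha(n\beta-1).$$
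Its only eigenvalues on $\mathbf 1^\perp$ are $r=nr_0$ and $s=ns_0$. The trace identity $mr+(M-m)s=-pM$ gives the stated value of $m/M$. In particular, both eigenvalues occur, and the graph is strongly regular. Since $p^*=p$, equation (2) gives $\mu_\pm$.

Finally, the rows of the frame can be taken to be a rescaled orthonormal basis of the $r$-eigenspace. By (7), we may choose this basis summand by summand. At a vertex $(a,x)$, only the summand $P-pJ$ and the $Q^d-1$ summands belonging to templates through $a$ contribute. The corresponding column therefore has at most $N+gQ^d=O(n)=O(\sqrt m)$ nonzero entries.

**10) Proof of Theorem 2:** The set of limits of shapes along sequences with $M\to\infty$ is closed. The complement of an SRG is an SRG with degree $M-1-k$, and its larger eigenvalue on $\mathbf 1^\perp$ has multiplicity $M-1-m$. The set is therefore invariant under $(p,\rho)\mapsto(1-p,1-\rho)$. Thus it suffices to treat $0<\rho<1/2$ and $p=j/2^\ell$, with $j$ odd and $\ell\ge2$.

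By the prime number theorem for arithmetic progressions, the ratios of distinct primes congruent to $1$ modulo $2^{\ell+2}$ are dense in $(0,\infty)$. Choose such primes $\alpha,\beta$ for which $j\beta/(\bar j\alpha+j\beta)$ is less than $1/2$ and as close to $\rho$ as desired. Both primes exceed $2^\ell$, and $\gcd(j,\bar j)=1$. The hypotheses of Theorem 1 hold, and the shapes of its graphs tend to $\big(p,\ j\beta/(\bar j\alpha+j\beta)\big)$.

**11) Proof of Theorem 5:** Let $\varphi(z)=(z-\mu_+)(z+\mu_-)$. For any $M'$ unit vectors $\phi_i\in\mathbb R^m$, forming a matrix $\Phi$,
$$\sum_{i,i'}\varphi(\langle\phi_i,\phi_{i'}\rangle)=\|\Phi^T\Phi\|_F^2+(\mu_--\mu_+)\|\Phi\mathbf 1\|^2-M'^2\mu_+\mu_-.\tag{9}$$
Moreover, $\|\Phi^T\Phi\|_F^2\ge M'^2/m$, with equality for a UNTF. For a centered two-distance UNTF, (9) becomes
$$1-m\mu_+\mu_-=\frac mM(1-\mu_+)(1+\mu_-)>0.\tag{10}$$
This shows that $xy\le1$ is necessary, and that $m/M\to1-xy$.

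Suppose that $xy<1$. By Theorem 2, take SRGs whose shapes tend to $\big(y/(x+y),\,1-xy\big)$. From $(M-1-m)s^2\le\operatorname{tr}A^2=Mk$, we get $s=O(\sqrt M)$. Hence $p^*\to y/(x+y)$. Define $\mu_\pm$ by (2), so that $\mu_+/\mu_-\to x/y$. Tightness gives
$$1+k\mu_+^2+(M-1-k)\mu_-^2=M/m,$$
and therefore $\mu_\pm\to0$. Equation (10) now gives $m\mu_+\mu_-\to xy$, as required. The case $xy=1$ follows by a diagonal argument.

If $x<y$, then eventually $\mu_+\le\mu_-$. Consider $M'$ unit vectors with pairwise inner products in $[-\mu_-,\mu_+]$. The off-diagonal terms on the left of (9) are nonpositive, so
$$M'\varphi(1)\ge M'^2\left(\frac1m-\mu_+\mu_-\right).$$
By (10), this is equivalent to $M'\le M$.
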